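# THE EFFECT OF THE LINESEARCH ON THE TRUST REGION AFFINE ALGORITHM FOR QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Bonnans and Bouhtou observed that an exact linesearch roughly halves the iteration count of the trust region affine scaling algorithm. We study its asymptotic effect when the radius δ is fixed and the linesearch may go a fraction τ ∈ [1/2, 1) of the way to the boundary. At a local minimizer with q active constraints, if the step may be doubled, the cost converges with ratio at most (1 − δ/√q)², the square of the bound without linesearch. Suppose that strict complementarity and second-order sufficiency hold and that q is large. Then this ratio is attained whenever the minimizer is not a vertex, by runs that are unstable. From almost every nearby starting point the rate has a bound independent of the dimension: √(1 − τ) if τ < 2/3, and, under primal nondegeneracy, a constant σ(δ, τ) < 1 for every τ. If instead the cost is strictly convex and the multipliers vanish at a non-vertex minimizer, then for large q the gain stays close to two on an open set of starting points.*

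Keywords: Affine scaling, trust region, exact linesearch, rate of convergence, quadratic programming.

## 1. INTRODUCTION

Dikin's affine scaling method [4] was adapted to quadratic programs by Ye and Tse [16] and Ye [15]. Each iteration minimizes the cost globally over an ellipsoid of radius $\delta<1$ inscribed in the feasible set. Sun [11] and Monteiro and Tsuchiya [8] proved convergence for degenerate convex problems, and Monteiro and Wang [9] treated convex and concave costs. For nonconvex problems, Bonnans and Bouhtou [3] obtained the asymptotic ratio $1-\delta^2/q$ for the cost, where $q$ is the number of constraints active at the limit. Tseng [12] proved Q-linear convergence of the cost in general. For linear programs, ratios of the form $1-\delta/\sqrt n$ go back to Barnes [2] and Tseng and Luo [13], and Tsuchiya and Muramatsu [14] showed that long steps give a ratio independent of the dimension.

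In [3] the trust region step is followed by an exact linesearch, allowed to go 99% of the way to the boundary. The authors attribute no theoretical benefit to it, but they report that it saves about half of the iterations. We ask whether this factor two is a property of the algorithm, and whether it is all that the linesearch gains. We know of no earlier study of this question.

The number two has a simple origin. Along the optimal face the trust region step is nearly a Newton step, so extending it by a factor $\rho>2$ amplifies the error there. One therefore expects the step lengths $\rho_k$ to settle into a zigzag, like the one found by Akaike [1] for steepest descent. Under strict complementarity, however, the limiting law for steps not stopped by the boundary is

$$\frac1{\rho_k}+\frac{1-\eta}{\rho_{k+1}}=1,\qquad \eta=\frac{\delta}{\sqrt q}.\tag{1.1}$$

Its fixed point $\rho=2-\eta$ gives exactly the factor two, and it is repelling. Typical runs leave it and take long steps at least every second iteration. They need a bounded number of iterations per digit of accuracy, instead of a number of order $\sqrt q$.

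Section 2 proves the worst-case bound. Section 3 classifies the runs that converge to a minimizer satisfying strict complementarity and second-order sufficiency. Section 4 shows that the zigzag runs exist and are exceptional. Section 5 shows that a zigzag is stable when the multipliers vanish. Apart from Theorem 2.1 (i) and (ii), the results are local or asymptotic, and they are not complexity bounds.

## 2. THE ALGORITHM AND ITS WORST-CASE RATE

Let $f(x)=c^Tx+\frac12x^TQx$, with $Q$ symmetric and possibly indefinite. The problem is

$$\min f(x);\quad Ax=b;\quad x\ge0.\tag{P}$$

We suppose that the feasible set $F$ is bounded and that $\mathring F=\{x\in F;\ x>0\}$ is nonempty. We write $e=(1,\dots,1)^T$, $X=\operatorname{diag}(x)$, $|\cdot|$ for the Euclidean norm, $\|d\|_x=|X^{-1}d|$ and $\|\cdot\|_k=\|\cdot\|_{x^k}$. Open sets and null sets are relative to $\{Ax=b\}$.

Throughout, $\delta\in(0,1)$ and $\tau\in[1/2,1)$ are fixed. The following is Algorithm 2 of [3], with a constant radius and the linesearch of their experiments.

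**Algorithm 1**

0) Take $x^0\in\mathring F$ and $k=0$.

1) Find a global solution $d^k$ of
$$\min f(x^k+d);\quad Ad=0;\quad \|d\|_k\le\delta,\tag{SP}$$
and put $\hat x^k=x^k+d^k$.

2) Put $\bar\rho_k=\max\{\rho;\ x^k+\rho d^k\ge0\}$ and $\gamma_k=1+\tau(\bar\rho_k-1)$. Let $\rho_k$ minimize $f(x^k+\rho d^k)$ over $[1,\gamma_k]$.

3) Put $x^{k+1}=x^k+\rho_kd^k$, increase $k$ and return to 1).

*Omitting the linesearch* means taking $\rho_k=1$. If the multiplier $\nu_k$ of Lemma 2.1 below is zero, then $\hat x^k$ solves (P) and we stop. A *run* is an infinite sequence of iterates, so that $\nu_k>0$ for all $k$. Given $\bar x\in F$, we set

$$I=\{i;\ \bar x_i=0\},\quad q=\operatorname{card}I,\quad \eta=\delta/\sqrt q,\quad \Delta_k=f(x^k)-f(\bar x).$$

**THEOREM 2.1:** *Consider a run and a point $\bar x\in F$, and put $\eta_k=\delta/\|x^k-\bar x\|_k$.*

(i) *If $\Delta_{k+1}>0$ and $\gamma_k\ge2$, then $\Delta_{k+1}\le\Big(\dfrac{1-\eta_k^2}{1+\eta_k^2}\Big)^2\Delta_k$.*

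(ii) *If moreover $f$ is convex, then $\Delta_{k+1}\le(1-\eta_k)^2\Delta_k$.*

(iii) *Let $x^k\to\bar x$, a local minimizer of* (P). *Then $\limsup\Delta_{k+1}/\Delta_k\le1-\eta$, even if some or all linesearches are omitted. If none is omitted and $\gamma_k\ge2$ for large $k$, then*
$$\limsup\Delta_{k+1}/\Delta_k\le(1-\eta)^2.$$

We use the standard optimality conditions for (SP); see [3, Lemma 2.1 and Remark 2.1].

**LEMMA 2.1:** *A feasible $d^k$ solves* (SP) *if and only if there is $\nu_k\ge0$, with $\nu_k(\|d^k\|_k-\delta)=0$, such that $\varphi_k(x)=f(x)+\frac{\nu_k}2\|x-x^k\|_k^2$ is convex on $\{Ax=b\}$ and minimal there at $\hat x^k$.*

In particular,
$$\nabla f(\hat x^k)^Tw=-\nu_k(d^k)^TX_k^{-2}w\quad\text{for } w\in\mathcal N(A).\tag{2.1}$$
Define
$$D_k=\nu_k\delta^2,\quad C_k=(d^k)^TQd^k,\quad a_k=C_k/D_k,\quad r_k=\rho_k-1,\quad R_k=\gamma_k-1.$$
By (2.1),
$$f(\hat x^k+rd^k)=f(\hat x^k)-rD_k+\tfrac12r^2C_k.\tag{2.2}$$
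Hence $r_k=\min(1/a_k,R_k)$, where $1/a_k$ is read as $+\infty$ if $a_k\le0$. We call step $k$ *capped* if $r_k=R_k$, and *free* otherwise.

*Proof of Theorem 2.1:* Put $\hat\Delta=f(\hat x^k)-f(\bar x)>0$ and $r=\hat\Delta/(\hat\Delta+D_k)\in(0,1)$. Evaluating (2.2) at $-1$ gives $\Delta_k=\hat\Delta+D_k+C_k/2$. Therefore
$$f(\hat x^k+rd^k)-f(\bar x)-r^2\Delta_k=(1+r)\big[(1-r)\hat\Delta-rD_k\big]=0.$$
So $\Delta_{k+1}\le r^2\Delta_k$ when $\gamma_k\ge2$, and it remains to bound $r$.

(i) The inequality $\varphi_k(\hat x^k)\le\varphi_k(\bar x)$ reads $\hat\Delta\le\frac12D_k(\eta_k^{-2}-1)$. Thus $r\le(1-\eta_k^2)/(1+\eta_k^2)$.

(ii) Take $w=\hat x^k-\bar x=d^k+(x^k-\bar x)$ in (2.1). By the Cauchy–Schwarz inequality,
$$\hat\Delta+\tfrac12w^TQw=\nabla f(\hat x^k)^Tw\le D_k(1/\eta_k-1).\tag{2.3}$$
For convex $f$ this gives $r\le1-\eta_k$.

(iii) We have $\|x^k-\bar x\|_k^2\to q$, and $q\ge1$ because $\bar x$ lies outside every trust region. Thus $\eta_k\to\eta$. Let $\bar x+w\in F$ with $w\to0$, and put $T=\varepsilon_0/|w|$ for a small fixed $\varepsilon_0>0$. The point $\bar x+Tw$ is feasible and has cost at least $f(\bar x)$, which means that
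$$\tfrac12w^TQw\ge-\frac{f(\bar x+w)-f(\bar x)}{T-1}.\tag{2.4}$$
Since $\hat x^k\in[x^k,x^{k+1}]$ tends to $\bar x$, (2.3) and (2.4) give $r\le1-\eta+o(1)$. This proves the second assertion.

For the first, take $w=x^k-\bar x$. The point $\bar x+(1-\eta_k)w$ lies in the trust region, so
$$\Delta_{k+1}\le\hat\Delta\le(1-\eta_k)\Delta_k-\tfrac12\eta_k(1-\eta_k)w^TQw,$$
and (2.4) applies again. □

*Remark 2.1:* Since $\bar\rho_k\ge1/\delta$, the condition $\gamma_k\ge2$ always holds if $\delta\le\tau/(1+\tau)$. Part (i) improves the factor $1-\eta_k^2$ of [3, (2.10)] to about $1-4\eta_k^2$.

## 3. THE CASE OF STRICT COMPLEMENTARITY

We call $\bar x\in F$, with $q\ge1$, a *regular minimizer* if the following two conditions hold.

- For some $\bar\lambda$, the vector $\bar\mu=\nabla f(\bar x)+A^T\bar\lambda$ is positive on $I$ and zero outside $I$.
- $Q$ is positive definite on $\mathcal T=\{d\in\mathcal N(A);\ d_I=0\}$.

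Convexity is not required, and the multipliers need not be unique. We call $\bar x$ *nondegenerate* if the gradients of the active constraints are linearly independent, which is hypothesis (H2) of [3].

A run converging to $\bar x$ is a *zigzag* if $\rho_k\to2-\eta$ and $d_i^k/x_i^k\to-\eta$ for all $i\in I$. We put $R=\tau(1-\eta)/\eta$, so that $R\ge3/2$ when $\eta\le1/4$.

**THEOREM 3.1:** *Let $\tau<2/3$. There is $q_0=q_0(\delta,\tau)\ge16$ such that every run converging to a regular minimizer with $q\ge q_0$ is of one of three types.*

(a) *It is a zigzag, and $\Delta_{k+1}/\Delta_k\to(1-\eta)^2$.*

(b) *Long and short steps alternate: $\liminf\rho_k\ge1+R-\eta$ along one parity of $k$, and $\limsup\rho_k\le1+1/(R-\eta)$ along the other. Moreover*
$$(1-2\eta)\sqrt{1-\tau}\le\liminf\Delta_k^{1/k}\le\limsup\Delta_k^{1/k}\le\sqrt{1-\tau}.$$

(c) *All but finitely many steps are capped, and $\Delta_{k+1}/\Delta_k\to(1-\tau)(1-\eta)$.*

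The next result covers all parameters, including the values $\delta=\tau=0.99$ of [3].

**THEOREM 3.2:** *There is $\sigma<1$, depending only on $\delta$ and $\tau$, such that every run converging to a nondegenerate regular minimizer either is a zigzag or satisfies $\limsup\Delta_k^{1/k}\le\sigma$.*

We first choose coordinates. Let $x^c$ minimize $\bar\mu_I^Tw-\sum_{i\in I}\log w_i$ over the positive vectors of $V_0=\{d_I;\ Ad=0\}$. Put $z_i=x_i/x_i^c$ for $i\in I$. Then $z$ ranges over a subspace $V\subset\mathbb R^q$ containing $e$, and the optimality of $x^c$ gives $\bar\mu^Tx=e^Tz$.

Split $\mathcal N(A)$ into $\mathcal T$ and its $Q$-orthogonal complement, which is parametrized by $z$. With $Q$-orthonormal coordinates $y\in\mathbb R^m$ on $\mathcal T$, we obtain
$$f=f(\bar x)+e^Tz+\tfrac12z^TSz+\tfrac12|y|^2,\qquad \|d\|_x^2=|Z^{-1}d_z|^2+d^TG(x)d.\tag{3.1}$$
Here $Z=\operatorname{diag}(z)$, $S$ is symmetric, and $G$ collects the inactive constraints. Near $\bar x$, $G$ is analytic and positive semidefinite, and its block $G_{yy}$ is positive definite. The point $\bar x$ is a vertex exactly when $m=0$.

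Set
$$h^k=-Z_k^{-1}d_z^k,\quad u^k=\rho_kh^k,\quad \theta_k=D_{k+1}/D_k,\quad \varepsilon_k=|z^k|+|y^k|,\quad \Lambda=\tau+(1-\tau)\delta.$$
Thus $z_i^{k+1}=(1-u_i^k)z_i^k$. The subscript "max" denotes the largest component, and we drop $k$ when convenient. The constants in $O(\cdot)$ and $\asymp$ may depend on the problem.

**PROPOSITION 3.1:** *Consider a run converging to a regular minimizer, with some linesearches possibly omitted. Then $\sum\varepsilon_k<\infty$, and for large $k$:*

(i) *$D_k\asymp|z^k|$, $|h^k|\to\delta$, $d^k=O(\varepsilon_k)$ and $\hat y^k=O(|z^k|\varepsilon_k)$.*

(ii) *$R_k=\tau(1/h_{\max}^k-1)$ is bounded, and $u_{\max}^k\le\tau+(1-\tau)h_{\max}^k\le\Lambda$.*

(iii) *$e^Tz^{k+1}/e^Tz^k=1-\beta_k+O(\varepsilon_k)$, where $\beta_k=|u^k|^2/e^Tu^k>0$.*

(iv) *The sequence $a_k$ is bounded, $\Delta_k=e^Tz^k+\frac12a_kD_k+o(D_k)\asymp D_k$, and*
$$a_{k+1}=a_kr_k^2/\theta_k+O(\varepsilon_k).\tag{3.2}$$

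*Proof:* By (3.1), $\Delta_k\asymp|z^k|+|y^k|^2$. Theorem 2.1 (iii) then shows that $\varepsilon_k$ decays geometrically.

(i) Since $|h|\le\delta$, we have $|d_z|\le|z|$. Then $f(\hat x)\le f(x)$ gives $d\to0$, and $\varphi_k(\hat x)\le\varphi_k(x)$ gives $\nu\to0$. Let $\Pi$ be the orthogonal projector onto $Z^{-1}V$. Condition (2.1) becomes
$$\hat y=-\nu(Gd)_y,\qquad \nu h=\Pi Z\big(e+S\hat z+\nu(Gd)_z\big).\tag{3.3}$$
As $e\in Z^{-1}V$, we have $e^Tz/\sqrt q\le|\Pi z|\le|z|$. Hence $\nu|h|\asymp|z|$. So $\nu>0$, $|h|^2=\delta^2-O(|d|^2)$ and $\nu\asymp|z|$. The first equation now gives $\hat y=O(|z||d|)$, and (i) follows.

(ii), (iii) We now have $\nu h=\Pi z+O(|z|^2)$. Taking scalar products with $e$ and $h$,
$$\nu e^Th=e^Tz+O(|z|^2),\qquad \nu|h|^2=h^Tz+O(|z|^2).\tag{3.4}$$
So $e^Th$ and $h_{\max}$ are bounded below by a positive constant. Since $d\to0$, the first constraint met along $d$ belongs to $I$, and $\bar\rho=1/h_{\max}$. This gives (ii). Point (iii) follows from (3.4) and $e^Tz^{k+1}=e^Tz-\rho h^Tz$.

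(iv) By (ii), $|z^{k+1}|\asymp|z^k|$ and $\varepsilon_{k+1}=O(\varepsilon_k)$. From $y^{k+1}=\hat y^k+r_kd_y^k$ and (i),
$$d_y^{k+1}=-r_kd_y^k+O(|z^k|\varepsilon_k).$$
Since $C_k=|d_y^k|^2+O(|z^k|^2)$, we get $C_{k+1}=r_k^2C_k+O(|z^k|\varepsilon_k)$, which is (3.2). Boundedness follows from $a_k\ge-O(\varepsilon_k)$ and $a_kr_k^2\le R_k$. Finally $|y^k|^2=C_k+o(D_k)$, which gives the expansion of $\Delta_k$. □

The next lemma uses the local Karmarkar potential. Inequality (3.6) is the estimate of Tsuchiya and Muramatsu [14], whose short proof we include.

**LEMMA 3.1:** *In the setting of Proposition 3.1, suppose either that $\limsup u_{\max}^k<2/3$, or that $\tau<2/3$ and $q\ge q_0(\delta,\tau)$. Then $h^k\to\eta e$, $z^k/e^Tz^k\to e/q$, $R_k\to R$, and*
$$\theta_k=1-\eta\rho_k+o(1),\qquad \Delta_k=D_k\big(1/\eta+a_k/2+o(1)\big).\tag{3.5}$$

*Proof:* The function $\psi(z)=q\log e^Tz-\sum\log z_i$ is bounded below. Its increment at step $k$ is $\Gamma+O(\varepsilon_k)$, where
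$$\Gamma=q\log(1-\beta)-\sum\log(1-u_i)=-\sum\log(1-w_i),\qquad w=\frac{u-\beta e}{1-\beta}.$$
Here $\beta\le u_{\max}+o(1)$, by Proposition 3.1 (iii) and $e^Tz^{k+1}\ge(1-u_{\max})e^Tz^k$.

The definition of $\beta$ gives $e^Tw=-(1-\beta)|w|^2/\beta$. For $t\le\bar t$ and $0\le\bar t<1$, one has $-\log(1-t)\le t+t^2/(2(1-\bar t))$. With $\bar u=\max(u_{\max},\beta)$ and $\bar t=(\bar u-\beta)/(1-\beta)$, this yields
$$\Gamma\le(1-\beta)|w|^2\Big(\frac1{2(1-\bar u)}-\frac1\beta\Big).\tag{3.6}$$
Fix $u'<2/3$. For large $k$, the last factor is below a negative constant whenever $u_{\max}\le u'$, and also whenever $\beta\le1-\Lambda$. Under the first hypothesis, a suitable $u'$ covers all large $k$.

Under the second hypothesis, take $u'=(\tau+2/3)/2$ and consider a step with $u_{\max}>u'$ and $\beta>1-\Lambda$. Then $h_{\max}>u'-\tau$, so $|u|\le1/h_{\max}\le c_1:=1/(u'-\tau)$. Consequently
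$$\Gamma\le-q(1-\Lambda)+c_1\sqrt q+\frac{c_1^2}{2(1-\Lambda)}.$$
Choose $q_0\ge16$ so that this is at most $-1$ for $q\ge q_0$. Since $\psi$ is bounded below and $\sum\varepsilon_k<\infty$, there are only finitely many such steps.

In both cases $\sum|w^k|^2<\infty$. As $\rho_k\ge1$, $\beta_k>0$ and $|h^k|\to\delta$, we obtain $h^k\to\eta e$, and hence $R_k\to R$. By (3.4), $D_k=(\eta+o(1))e^Tz^k$, and (3.5) follows from Proposition 3.1.

Finally, multiply the second equation of (3.3) by $Z^{-1}e\in Z^{-1}V$ to get $\nu\sum h_i/z_i\to q$. With (3.4), this gives $(\sum z_i)(\sum1/z_i)\to q^2$. Therefore $z_i/z_j\to1$ for all $i,j$. □

*Proof of Theorem 3.1:* By (3.2) and Lemma 3.1, $a_{k+1}=g(a_k)+o(1)$, where
$$g(a)=\frac{R^2a}{(1-\tau)(1-\eta)}\ \text{ for } a\le1/R,\qquad g(a)=\frac1{(1-\eta)a-\eta}\ \text{ for } a\ge1/R.$$
The function $g$ is continuous, increasing on the first branch and decreasing on the second. The second branch has the fixed point $a_*=1/(1-\eta)$. On that branch the quantity $\pi(a)=a/(1+a)$, which equals $1/\rho$ for a free step, satisfies
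$$\pi(g(a))-\pi(a_*)=-\frac{\pi(a)-\pi(a_*)}{1-\eta}.\tag{3.7}$$
This is (1.1).

Suppose that all late steps are capped. The first branch has slope greater than 1 and $a_k$ is bounded, so $a_k\to0$. Since $1-\eta(1+R)=(1-\tau)(1-\eta)$, (3.5) gives (c). If instead $a_k\to a_*$, then $\rho_k\to2-\eta$ and (3.5) gives (a).

Suppose that neither holds, and put $\underline a=(1-\tau)/R$. We have $\limsup a_k\le g(1/R)$ and
$$g(g(1/R))=\frac1{R/(1-\tau)-\eta}>\underline a,\qquad g(\underline a)=\frac R{1-\eta}>\underline a.$$
So a late free step produces $a_{k+1}>\underline a$, and a late capped step preserves this bound. Hence $a_k>\underline a$ for all large $k$.

Put $a_0'=1/(R-\eta)<a_*$. On $[\underline a,1/R]$ we have $g\circ g\le g(g(\underline a))=a_0'$. On $[1/R,a_*)$ we have $g(g(a))<a$, by (3.7). Therefore
$$\max\{g(g(a));\ \underline a\le a\le a'\}<a'\quad\text{for every } a'\in(a_0',a_*).\tag{3.8}$$
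The sequence $a_k$ has a limit point other than $a_*$. Applying $g$ if necessary, it has one below $a_*$. By (3.8), it then stays below some $a'<a_*$ along one parity. By (3.8) again, its upper limit along that parity is at most $a_0'$.

Along the other parity, its lower limit is at least $\min(g(\underline a),g(a_0'))\ge R-\eta$. This proves the bounds on $\rho_k$ in (b).

Up to $o(1)$, the factor $\theta_k$ lies in $[(1-\tau)(1-\eta),\,(1-\tau)(1-\eta)+\eta^2]$ at long steps, and in $[1-2\eta,1-\eta]$ at short steps. Since $\eta\le1/4$ and $1-\tau>1/3$,
$$(1-\eta)\big[(1-\tau)(1-\eta)+\eta^2\big]\le1-\tau.$$
The rates in (b) follow from $\Delta_k\asymp D_k$. □

*Proof of Theorem 3.2:* Nondegeneracy gives $V=\mathbb R^q$, so (3.3) yields $\nu h_i=z_i(1+o(1))$ for each $i$. Hence
$$\frac1{z_i^{k+1}}-\frac1{z_i^k}=\frac{\rho_k}{\nu_k}\cdot\frac{1+o(1)}{1-u_i^k},\tag{3.9}$$
and in particular
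$$z_{\max}^{k+1}\le\frac{z_{\max}^k}{1+u_{\max}^k-o(1)}.\tag{3.10}$$

Put
$$K=\frac2{1-\Lambda},\quad M=6K^2,\quad B=70K^3,\quad \sigma=1-\frac1{MB}.$$
If $\eta>1/(MB)$, Theorem 2.1 (iii) gives the conclusion. If all late steps are capped, (3.10) gives the rate $1/(1+\tau)\le\sigma$. So assume that $\eta\le1/(MB)$ and that infinitely many steps are free.

*Bounds on $a_k$.* We have $1\le1/(1-u_i)\le K/2$ and $1/z_i^k\to\infty$. Summing (3.9) gives $\limsup z_i^k/z_j^k\le K/2$. Thus $2\eta/K\le h_i\le K\eta/2$ up to $o(1)$. Also $\theta_k=|z^{k+1}|/|z^k|+o(1)$. For large $k$ we therefore have
$$\max\Big(\frac3{2K},\,1-K\eta\rho_k\Big)\le\theta_k\le1-\frac{\eta\rho_k}K,\qquad \frac1{4K\eta}\le R_k\le\frac1\eta.\tag{3.11}$$
By (3.2), $a_k\le K/\eta$ eventually. A late free step then gives $a_{k+1}=1/(a_k\theta_k)+o(1)\ge\eta/(2K)$. A late capped step with $a_k\ge\eta/(2K)$ gives
$$a_{k+1}\ge a_kR_k^2-o(1)\ge\frac1{33K^3\eta}\ge2.\tag{3.12}$$
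Hence $a_k\ge\eta/(2K)$ for all large $k$.

*A trapping region.* We claim that, for large $k$,
$$a_k\le1/M\quad\Longrightarrow\quad a_{k+2}\le\max\big(B\eta,(1-\eta)a_k\big).\tag{3.13}$$
Whether step $k$ is free or capped, $a_{k+1}\ge2$. So step $k+1$ is free, $\theta_{k+1}\ge1-2K\eta\ge1/2$, and $a_{k+2}=1/(a_{k+1}\theta_{k+1})+o(1)$. If step $k$ is capped, (3.12) gives $a_{k+2}\le B\eta$. If it is free, then $\rho_k\ge M$ and $\theta_k\le1-6K\eta$, so
$$a_{k+2}=a_k\theta_k/\theta_{k+1}+o(1)\le(1-4K\eta)a_k+o(1)\le(1-\eta)a_k.$$
This proves (3.13).

*Conclusion.* Suppose that $a_k\le1/M$ infinitely often. Since $B\eta\le1/M$, (3.13) shows that eventually $a_k\le B\eta$ along one parity. There $r_k\ge1/(B\eta)$, so $u_{\max}^k\ge1/B-o(1)$. By (3.10), the rate is at most $(1+1/B)^{-1/2}\le\sigma$.

Otherwise all late steps are free, with $u_{\max}\le(M+1)K\eta<1/2$. Lemma 3.1 applies, and (3.7) gives
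$$\frac1{\rho_{k+1}}-\frac1{2-\eta}=-\frac1{1-\eta}\Big(\frac1{\rho_k}-\frac1{2-\eta}\Big)+o(1).$$
The deviation is bounded and the recursion is expanding, so the deviation tends to zero. The run is a zigzag. □

*Remark 3.1:* If $\Lambda<2/3$, the proof of Theorem 3.1 needs only $\eta\le1/4$ in place of $q\ge q_0$. The constant $\sigma$ of Theorem 3.2 is crude, and is very close to 1 when $\delta$ or $\tau$ is.

The zigzag can also be excluded for every starting point. The device is analogous to the periodic short steps used by Gonzaga and Schneider [6] in steepest descent.

**COROLLARY 3.1:** *Omit the linesearch whenever $k$ is a multiple of $N\ge1$, and let the run converge to a regular minimizer.*

(i) *If $\tau<2/3$ and $q\ge q_0$, then $\Delta_k^{1/k}\to(1-\eta)(1-\tau)^{1-1/N}$.*

(ii) *If the minimizer is nondegenerate, then $\limsup\Delta_k^{1/k}\le(1+\tau)^{-(1-1/N)}$.*

*Proof:* When $r_k=0$, (3.2) gives $a_{k+1}=o(1)$. Applying (3.2) at most $N-1$ more times shows that $a_k\to0$. So every late linesearch is capped. Now use (3.5) for (i), and (3.10) for (ii). □

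With $N=1$, part (i) gives the rate $1-\eta$ without linesearch. In the setting of Theorem 3.1, a zigzag therefore saves exactly half of the iterations asymptotically. For $N\ge3$ and large $q$, omitting some linesearches is faster than the alternating runs of type (b).

## 4. EXISTENCE AND INSTABILITY OF THE ZIGZAG

For a regular minimizer $\bar x$, let $\mathcal Z(\bar x)$ be the set of starting points of zigzags converging to $\bar x$. If $\bar x$ is a vertex and $\eta\le1/4$, this set is empty, because then $a_k\to0$.

**THEOREM 4.1:** *Let $\bar x$ be a regular minimizer that is not a vertex, with $\eta\le1/4$.*

(i) *$\mathcal Z(\bar x)$ contains points arbitrarily close to $\bar x$. Their runs attain the bound $(1-\eta)^2$ of Theorem 2.1.*

(ii) *There is a neighbourhood of $\bar x$ from which every run converges to $\bar x$, and in which $\mathcal Z(\bar x)$ is a null set.*

(iii) *If $f$ is convex, the whole set $\mathcal Z(\bar x)$ is null.*

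(iv) *Fix $A$, $b$, $\tau$ and an arbitrary $Q$. For almost every $c$, and then for almost every $\delta$, the whole set $\mathcal Z(\bar x)$ is null for every such $\bar x$.*

We use the following form of the invariant manifold theorem [10, Theorem III.7]. Its use for discarding unstable limits follows Lee *et al.* [7].

**LEMMA 4.1:** *Let $P$ be a fixed point of a smooth local diffeomorphism. Let $E^s$ and $E^{cs}$ be the spectral subspaces of its derivative for the eigenvalues of modulus $<1$ and $\le1$, respectively. There are $C^1$ discs $W^s$ and $W^{cs}$ through $P$, tangent to these subspaces, with the following properties. Orbits starting in $W^s$ stay near $P$ and converge to $P$. Every point whose forward orbit stays in a sufficiently small neighbourhood of $P$ belongs to $W^{cs}$.*

*Proof of Theorem 4.1:* Let $U=\{z>0,\ |z|+|y|<\varepsilon\}$ with $\varepsilon$ small. This set is convex. The one-step estimates in Proposition 3.1 (i) and (ii) hold at every point of $U$. As $\nu\asymp|z|$, the matrix $Q+\nu X^{-2}$ is positive definite on $\mathcal N(A)$ there. Wherever this holds and $\nu>0$, the solution $d(x)$ of (SP) is unique, and $d$ and $\nu$ are analytic by the implicit function theorem.

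At each point, the iteration map $\Phi$ agrees with one of the maps
$$\Phi_0(x)=x+(1+D/C)d,\qquad \Phi_i(x)=x+(1-\tau-\tau x_i/d_i)d.$$
The first describes a free step. The second describes a step capped by a constraint $i$, for which $x_i$ is necessarily nonconstant on $F$.

*Step 1: a chart at $\bar x$.* Write $z=t(e+\xi)$ with $\xi\in V$ and $e^T\xi=0$, and put $\nu=t\omega$. Divide the second equation of (3.3) by $t$, and adjoin $|h|^2+d^TGd=\delta^2$. The resulting system is analytic in $(t,\xi,y)$ near $0$, because $\Pi$ depends only on $\xi$. At $0$ it has the solution $(\hat y,h,\omega)=(0,\eta e,1/\eta)$, with an invertible Jacobian. So $(\hat y,h,\omega)$ is analytic in $(t,\xi,y)$, and so is $\hat y/t=-\omega(Gd)_y$.

At $t=0$ and $y=0$, the vector $p(\xi)=d_z/t\in V$ satisfies $e+\omega\operatorname{diag}(e+\xi)^{-2}p\perp V$. Linearizing this and the radius equation gives
$$p(\xi)=-\eta(e+2\xi)+O(|\xi|^2).\tag{4.1}$$

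Now substitute $t=s^2$ and $y=sv$. The functions $C/s^2$ and $D/s^2$ are analytic. Hence $\Phi_0$ (for $v\ne0$) and the $\Phi_i$ with $i\in I$ extend analytically in $(s,\xi,v)$ across $s=0$, near $\xi=0$. They preserve $\{s=0\}$ and $\{s=0,\xi=0\}$, so their derivatives on the latter set are block triangular. On that set $a=|v|^2/(q\eta)$ and, with $+$ denoting the image,
$$\frac{\partial s^+}{\partial s}=\sqrt{1-\rho\eta},\qquad \frac{\partial\xi^+}{\partial\xi}=\frac{1-2\rho\eta}{1-\rho\eta}\,\mathrm{Id},\qquad v^+=-\frac{(\rho-1)v}{\sqrt{1-\rho\eta}}.\tag{4.2}$$

*Step 2: the zigzags.* Let
$$\Sigma=\{s=0,\ \xi=0,\ |v|^2=q\eta/(1-\eta)\}.$$
On $\Sigma$, the map $\Phi_0$ has $\rho=2-\eta<1+R$. So it coincides with $\Phi$ at nearby points with $s>0$. It sends $v$ to $-v$, so $\Phi_0^2$ fixes $\Sigma$ pointwise. Since $\rho\eta\le7/16$, (4.2) and (3.7) give the eigenvalues of its derivative:

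- $(1-\eta)^2$ for $s$;
- a number in $(0,1)$ for $\xi$;
- $1$ along $\Sigma$;
- $(1-\eta)^{-2}$ in the radial direction of $v$.

The form $ds$ is a left eigenvector with eigenvalue less than 1, so it does not vanish on $E^s$. Hence $W^s$ contains points with $s>0$ arbitrarily close to $\Sigma$. Their runs are zigzags, and (3.5) gives their ratio. This proves (i).

Conversely, along any zigzag $\rho_kh^k\to\eta(2-\eta)e$, so Lemma 3.1 gives $\xi^k\to0$. The late steps are free, so $|v^k|^2\to q\eta/(1-\eta)$. From $y^{k+1}=-r_ky^k+O(|z^k|\varepsilon_k)$ we get
$$y^{k+1}/|y^{k+1}|=-y^k/|y^k|+O(\varepsilon_k).$$
The errors are summable, so the even iterates converge in the chart to a point of $\Sigma$. Cover $\Sigma$ by finitely many neighbourhoods from Lemma 4.1. Every zigzag then enters a fixed finite union $W$ of hypersurfaces, which is a null set.

*Step 3: none of the maps $\Phi_0,\Phi_i$ has identically zero Jacobian determinant on $U$.* For $\Phi_0$ this follows from Step 2. For $i\in I$ it follows from (4.2), because there $\rho\eta=\tau+(1-\tau)\eta\in(1/2,1)$.

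Let $i\notin I$, and let $\ell\ne0$ be the linear part of $x_i$. Use the substitution $y=tv$ instead. At $t=0$ we have $d/t=w:=(p(\xi),-v)$. By (4.1), the map sending $(\xi,v)$ to the direction of $w$ is a local diffeomorphism for small $\xi$. Choose a point where $\ell(w)\ne0$. Near it $\Phi_i$ is analytic in $(t,\xi,v)$, and at $t=0$ it equals
$$\bar x-\tau\bar x_i\,w/\ell(w).$$
This restriction is a local diffeomorphism onto the hyperplane $H=\{x_i=(1-\tau)\bar x_i\}$.

Suppose that the determinant vanishes identically. The constant rank theorem then places the image of a whole neighbourhood in $H$. The $i$-th component of $\Phi_i$ is $(1-\tau)\hat x_i$. So $\ell(\hat z,\hat y)=0$ on an open subset of $U$, and hence on $U$.

Divide this identity by $t$ and let $t\to0$ with $(\xi,y)$ fixed. For $y=0$ we get $\ell(e+\xi+p(\xi),0)=0$. By (4.1) the vectors $e+\xi+p(\xi)$ span $V$, so $\ell$ vanishes on $V\times\{0\}$. For small $y$ we then get $\ell(0,G_{yy}y)=0$. Thus $\ell=0$, a contradiction.

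*Step 4: conclusion.* On $U$ the determinants are quotients of analytic functions, so by Step 3 they are nonzero almost everywhere. Preimages in $U$ of null sets under $\Phi$ are therefore null.

A run starting close enough to $\bar x$ stays in $U$, because $f$ decreases, $f-f(\bar x)\asymp|z|+|y|^2$ and the steps are $O(\varepsilon_k)$. By Lemma 2.1, $D_k\le2(f(x^k)-f(x^{k+1}))$, so $\nu_k\to0$. Hence $z^k\to0$, $\hat y^k\to0$ and $f(x^{k+1})\le f(\hat x^k)\to f(\bar x)$. The run thus converges to $\bar x$. If it is a zigzag, it starts in an iterated preimage of $W$. This proves (ii).

If $f$ is convex, then $\bar x$ is the unique solution of (P). So $\nu>0$ on all of $\mathring F$, and $d$ is analytic on this connected set. The same argument proves (iii).

For (iv), first consider the points $x$ at which $Q+\nu X^{-2}$ is singular on $\mathcal N(A)$. By (2.1), $c+Qx$ is then orthogonal to the lowest eigenspace of the pencil $(Q,X^{-2})$ on $\mathcal N(A)$. This eigenspace does not depend on $c$. By Fubini's theorem, these points form a null set for almost every $c$. Fix such a $c$.

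At the other points where the algorithm does not stop, $d=d(x,\nu)$ is rational in $(x,\nu)$, and $\nu(x)$ is defined implicitly by $\|d(x,\nu)\|_x^2=\delta^2$. Implicit differentiation writes each determinant as $J(x,\nu(x))$, where $J$ is a rational function independent of $\delta$. By Step 3, $J\not\equiv0$.

The map $(x,\nu)\mapsto(x,\|d(x,\nu)\|_x)$ is smooth where $d\neq0$, so it carries $\{J=0\}$ to a null set of pairs $(x,\delta)$. For almost every $\delta$, preimages of null sets under $\Phi$ are therefore null in $\mathring F$. Each face has at most one regular minimizer in its relative interior, so there are finitely many $\bar x$ to consider, and (iv) follows. □

## 5. THE CASE OF VANISHING MULTIPLIERS

The instability comes from the linear term $e^Tz$ in (3.1). When this term is absent, the linesearch behaves as in Akaike's analysis [1], with condition number $1/\eta$.

**THEOREM 5.1:** *Let $Q$ be positive definite on $\mathcal N(A)$. Suppose that the minimizer $\bar x$ of $f$ on $\{Ax=b\}$ lies on the boundary of $F$, is not a vertex, and has $\eta\le1/4$. For every $\varepsilon>0$ there is a nonempty open set of starting points from which the run converges to $\bar x$ with*
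$$\left|\frac{\Delta_{k+1}}{\Delta_k}-\Big(\frac{1-\eta}{1+\eta}\Big)^2\right|<\varepsilon\quad\text{for all }k.$$
*From the same points, without linesearch, $\Delta_{k+1}/\Delta_k\to(1-\eta)^2$.*

*Proof:* Splitting $\mathcal N(A)$ as in Section 3 gives $f=f(\bar x)+\frac12x_I^TS_0x_I+\frac12|y|^2$. Scale $x_I$ by the minimizer of $\frac12w^TS_0w-\sum\log w_i$ over the positive vectors of $V_0$. Then (3.1) holds without the term $e^Tz$, and $S$ is a positive definite operator on $V$ with $Se=e$.

Put $z=s(e+\xi)$ with $e^T\xi=0$, and put $y=sv$, $d=s(p,w)$, $\nu=s^2\omega$. The optimality system is analytic in $(s^2,\xi,v)$. At $s=0$ it reads
$$w=-v,\qquad S(e+\xi+p)+\omega\operatorname{diag}(e+\xi)^{-2}p\perp V,\qquad |\operatorname{diag}(e+\xi)^{-1}p|=\delta.$$
For $\xi=0$ its solution is $p=-\eta e$, $\omega=(1-\eta)/\eta$, and the implicit function theorem applies. If $\xi$ is an eigenvector of $S$ with eigenvalue $\alpha>0$, linearization gives
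$$p=-\eta e-\kappa\xi+O(|\xi|^2),\qquad \kappa=\frac{\alpha+2\eta\omega}{\alpha+\omega}\in(2\eta,1).$$

Let $\chi=|v|^2/(q\eta)$. At $s=0$ and $\xi=0$ we have $D/s^2=q\eta(1-\eta)$ and $C/s^2=q\eta(\eta+\chi)$. A free step therefore gives
$$\rho=\frac{1+\chi}{\eta+\chi},\qquad \frac{s^+}s=1-\rho\eta,\qquad \xi^+=0,\qquad \chi^+=\frac1\chi.$$
At $\chi=1$ we get $\rho=2/(1+\eta)<1+R$, so nearby steps are indeed free. There $s^+/s=(1-\eta)/(1+\eta)$, and $\partial\xi^+/\partial\xi$ is symmetric with eigenvalues
$$\frac{1-\rho\kappa}{1-\rho\eta}=\frac{1+\eta-2\kappa}{1-\eta}\in(-1,1).$$

Put $E=|s|+|\xi|$. Near the compact set $\{E=0,\ \chi=1\}$, each step contracts $E$ by a fixed factor, and $|\log\chi^+|\le|\log\chi|+O(E)$. So a run starting close enough to this set stays as close to it as we wish, and $E\to0$. The first assertion follows from
$$\Delta=\tfrac12s^2\big(q+\xi^TS\xi+q\eta\chi\big).$$

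With $\rho=1$, the eigenvalues are $(1-\kappa)/(1-\eta)\in(0,1)$, while $v^+=O(s^2)$ and $s^+/s=1-\eta+O(E)$. This gives the second assertion. □

*Remark 5.1:* The ratio of the logarithms of the two rates in Theorem 5.1 tends to 2 as $q\to\infty$. So strict complementarity cannot simply be dropped from the dimension-free results. When only some of the multipliers vanish, Theorem 2.1 still applies, but we have not determined the typical rate.

## REFERENCES

1. H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.*, 1959, *11*, pp. 1-16.
2. E. R. Barnes, A variation on Karmarkar's algorithm for solving linear programming problems, *Math. Programming*, 1986, *36*, pp. 174-182.
3. J. F. Bonnans, M. Bouhtou, The trust region affine interior point algorithm for convex and nonconvex quadratic programming, *RAIRO Rech. Opér.*, 1995, *29*, pp. 195-217.
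4. I. I. Dikin, Iterative solution of problems of linear and quadratic programming, *Soviet Math. Doklady*, 1967, *8*, pp. 674-675.
5. G. E. Forsythe, On the asymptotic directions of the s-dimensional optimum gradient method, *Numer. Math.*, 1968, *11*, pp. 57-76. (Further background to [1].)
6. C. C. Gonzaga, R. M. Schneider, On the steepest descent algorithm for quadratic functions, *Comput. Optim. Appl.*, 2016, *63*, pp. 523-542.
7. J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht, Gradient descent only converges to minimizers, *Proc. Conference on Learning Theory*, 2016, pp. 1246-1257.
8. R. D. C. Monteiro, T. Tsuchiya, Global convergence of the affine scaling algorithm for convex quadratic programming, *SIAM J. Optim.*, 1998, *8*, pp. 26-58.
9. R. D. C. Monteiro, Y. Wang, Trust region affine scaling algorithms for linearly constrained convex and concave programs, *Math. Programming*, 1998, *80*, pp. 283-313.
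10. M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.
11. J. Sun, A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions, *Math. Programming*, 1993, *60*, pp. 69-79.
12. P. Tseng, Convergence properties of Dikin's affine scaling algorithm for nonconvex quadratic minimization, *J. Global Optim.*, 2004, *30*, pp. 285-300.
13. P. Tseng, Z.-Q. Luo, On the convergence of the affine-scaling algorithm, *Math. Programming*, 1992, *56*, pp. 301-319.
14. T. Tsuchiya, M. Muramatsu, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems, *SIAM J. Optim.*, 1995, *5*, pp. 525-551.
15. Y. Ye, On affine scaling algorithms for nonconvex quadratic programming, *Math. Programming*, 1992, *56*, pp. 285-300.
16. Y. Ye, E. Tse, An extension of Karmarkar's projective algorithm for convex quadratic programming, *Math. Programming*, 1989, *44*, pp. 157-179.
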